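\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\AT}{\pi_{\mathrm{AT}}}
\newcommand{\eps}{\epsilon}

\title{Generalized Lee Bounds Beyond the $N^{-1/4}$ Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semenova (2025) shows that sharp Lee bounds under conditional monotonicity have a root-$N$ normal estimator when selection probabilities and outcome quantiles are estimated faster than $N^{-1/4}$. This paper estimates the leading bias of that estimator and removes it. The resulting limit theorem contains hers and has the same variance. In smooth designs with $p$ covariates, the quantile rate requirement falls to $N^{-1/6}$, and the required smoothness of the quantiles falls from $p/2$ to $p/4$. No further regularity of the outcome density is needed, and the covariate density may be unknown and discontinuous. Matching lower bounds determine, up to its boundary, the set of smoothness levels at which root-$N$ inference is possible.
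\end{abstract}

\section{Introduction}

In many experiments the outcome is recorded only for some subjects, and the treatment changes who they are. A training program, for instance, affects who works as well as what workers earn. Lee (2009) bounds the average effect on the always-takers, who would be observed in either arm, by trimming the surplus observations from the arm with more of them. Semenova (2025) lets the covariates determine which arm that is. Her main theorem gives a root-$N$ normal estimator of the resulting sharp bounds, and it allows a positive share of subjects whose selection does not respond to treatment.

That theorem needs the conditional quantiles of the outcome to be estimated at rate $o(N^{-1/4})$. With $p$ continuous covariates, this calls for more than $p/2$ derivatives. The restriction is a property of the estimator and cannot be removed by a better proof. An error in the trimming point widens the bounds whatever its sign, so the errors add up across covariate values.

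This paper shows that a different estimator needs much less. Let $\nu_S$ and $\nu_Q$ be the H\"older smoothness of the selection probabilities and of the quantiles as functions of the covariates. Let $\alpha\ge1$ be the margin exponent of the selection effect, and let the outcome density be H\"older of order $\lambda\in(0,1]$ in the outcome. We construct an estimator that is root-$N$ normal, with the same variance as Semenova's, whenever
\begin{equation}\label{eq:region}
\nu_Q>\frac{p}{2+2\lambda}
\qquad\text{and}\qquad
\nu_S>\max\Big\{\frac{p}{2\alpha},\ \frac{p}{2+2\lambda}\Big\}.
\end{equation}
If either inequality is strictly reversed, no estimator is uniformly root-$N$ consistent. Semenova's regularity conditions correspond to $\alpha=\lambda=1$. In that case the smoothness required of the quantiles is halved, while the requirement $\nu_S>p/2$ cannot be lowered. If the selection effect stays away from zero wherever it is nonzero, both requirements fall to $p/4$.

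The bias to be removed is the average square of the excess trimmed mass, divided by twice the outcome density at the trimming point. Undersmoothing handles the square. The density is the obstacle: it is rougher than the quantiles, and differentiating the fitted quantiles recovers it too slowly to reach \eqref{eq:region}. We therefore debias the density as well. That step uses a narrow kernel with exploding variance, which we offset by estimating the square at two different resolutions.

\paragraph{Literature review.} The closest work is Semenova (2025), whose theorem we cite from the version dated February 2023. Heiler, Kaufmann and Veliyev (2024) study the regularity of the same bounds and give efficient estimators of sharp and smoothed versions. Semenova, Khandamiryan and Korobka (2026) estimate sharp bounds efficiently without monotonicity. Semenova (2023) treats discrete outcomes, and Lee and Liu (2024) treat continuous treatments. Whitehouse et al.\ (2025) handle ties in averaged maxima by smoothing. These papers use first-order orthogonal moments and leave the second-order bias in place. Ji, Lei and Spector (2023) use the sign of this bias to keep inference valid under a poor first stage, at the price of wider bounds; see also Dorn, Guo and Kallus (2025). To our knowledge, no earlier result gives root-$N$ inference on the sharp bounds when the quantiles converge more slowly than $N^{-1/4}$.

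Several of our tools are borrowed. The threshold $p/4$ is familiar for smooth functionals (Bickel and Ritov, 1988; Birg\'e and Massart, 1995; Robins et al., 2008). Lee bounds are not smooth functionals, which is why $\alpha$ and $\lambda$ appear in \eqref{eq:region}. Estimating a square with two independent undersmoothed regressions follows Newey and Robins (2018) and McClean et al.\ (2024). Mixing resolutions in a third-order term goes back to Kerkyacharian and Picard (1996) and Robins et al.\ (2008). The lower bounds use moment matching (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011) in a covariate design adapted from Audibert and Tsybakov (2007).

Section \ref{sec:bounds} recalls the bounds and computes the bias of the orthogonal moment. Section \ref{sec:moments} introduces the correction, and Section \ref{sec:est} describes the estimator. Section \ref{sec:theory} contains the limit theorem, its verification in smooth designs, and the lower bounds. The theorems are proved in Appendix \ref{app}.

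\section{Bounds under Conditional Monotonicity}\label{sec:bounds}

\subsection{Overview of Semenova (2025)'s results}

We observe $N$ independent copies of $W=(X,D,S,SY)$. Here $X\in\X$ are covariates, $D$ is a binary treatment, and $S$ indicates that the outcome $Y$ is recorded. As in her main theorem, the propensity score $\mu_d(x)=\Pr(D=d\mid X=x)$ is known. Let
\[
s(d,x)=\Pr(S=1\mid D=d,X=x),\quad \tau(x)=s(1,x)-s(0,x),\quad
H=\frac{D}{\mu_1(X)}-\frac{1-D}{\mu_0(X)}.
\]
Treatment is unconfounded given $X$, and at each $x$ it moves selection in one direction only. That direction, the arm to be trimmed, and the fraction to be trimmed are
\[
\sigma_0(x)=\operatorname{sign}\tau(x)\in\{-1,0,1\},\qquad
d_0(x)=1\{\tau(x)>0\},\qquad
u_0(x)=\frac{|\tau(x)|}{s(d_0(x),x)}.
\]
We drop the argument $x$ when it is clear.

The upper bound discards low treated outcomes or high control outcomes. In both cases it discards low values of $Z=(2D-1)Y$. Let $F_d(\cdot\mid x)$, $f_d(\cdot\mid x)$ and $R_d(\cdot,x)$ be the distribution function, density and quantile function of $Z$ given $S=1$, $D=d$, $X=x$. The sharp upper bound on the always-takers' average effect is $\beta_U=N_U/\AT$, where
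\begin{equation}\label{eq:target}
N_U=\E[HSY]-\E\Big[s(d_0,X)\int_0^{u_0}R_{d_0}(u,X)\,du\Big],
\qquad \AT=\E\min_d s(d,X).
\end{equation}
The trimming point is $q_0(x)=R_{d_0}(u_0,x)$. The lower bound is $\beta_L=N_L/\AT$. Throughout, a numerator or moment function with subscript $L$ is minus its analog with subscript $U$, computed from the outcome $-Y$.

Let $\xi=(\tilde s,\sigma,q)$ be a candidate for $\xi_0=(s,\sigma_0,q_0)$, and put $d=1\{\sigma>0\}$. After collecting terms, Semenova's orthogonal moment functions are
\begin{align*}
g_U(W,\xi)&=HSY+|\sigma|\frac{1\{D=d\}}{\mu_d(X)}S(q-Z)_+-\sigma qH\{S-\min_j\tilde s(j,X)\},\\
g_D(W,\xi)&=\tilde s(1-d,X)+\frac{1\{D=1-d\}}{\mu_{1-d}(X)}\{S-\tilde s(1-d,X)\}.
\end{align*}
Write $g=(g_L,g_U,g_D)'$, $\vartheta=(N_L,N_U,\AT)'$ and
\[
\Gamma=\operatorname{Var}g(W,\xi_0),\qquad
\Omega=\Lambda\Gamma\Lambda',\qquad
\Lambda=\frac1{\AT}\begin{pmatrix}1&0&-\beta_L\\0&1&-\beta_U\end{pmatrix}.
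\]
Her Theorem 1 states that the cross-fitted average of $g$ is root-$N$ normal around $\vartheta$ with variance $\Gamma$. It requires a sup-norm error $o(N^{-1/4}/\log N)$ for $s$ and an $L_2$ error $o(N^{-1/4})$ for the quantiles.

\subsection{The bias of the orthogonal moment}

\begin{lemma}[Trimming bias]\label{lem:bias}
We have $\E g_U(W,\xi_0)=N_U$. If $\sigma(x)=\sigma_0(x)\ne0$, then
\begin{equation}\label{eq:b}
b(x):=\E[g_U(W,\xi)-g_U(W,\xi_0)\mid X=x]
=s(d,x)\int_{q_0}^{q}\{F_d(z\mid x)-u_0\}\,dz\ \ge 0.
\end{equation}
\end{lemma}

\begin{proof}
Since $\E[H\mid X]=0$ and $\E[HS\mid X]=\tau(X)$, the conditional mean of $g_U-HSY$ is $s(d,x)\{\int_{-\infty}^qF_d-u_0q\}$. At $q=q_0$ the expression in braces equals $-\int_0^{u_0}R_d$.
\end{proof}

Lemma \ref{lem:bias} is a form of the Rockafellar and Uryasev (2000) formula for a trimmed mean. Ji, Lei and Spector (2023) use the same identity.

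\section{Higher-Order Debiased Moment Functions}\label{sec:moments}

Fix first-stage estimates $\hat s$ and $\hat q$, a threshold $\rho=\rho_N$, and a scale $\eps=\eps_N$ that reflects the accuracy of $\hat q$. Set
\[
\hat\sigma=\operatorname{sign}(\hat\tau)1\{|\hat\tau|\ge\rho\},\quad
d=1\{\hat\sigma>0\},\quad
\hat\xi=(\hat s,\hat\sigma,\hat q),\quad
A=\{x\in\X:\hat\sigma(x)\neq0\}.
\]
Our assumptions will ensure that $\hat\sigma=\sigma_0$ on $A$. For $x\in A$, define
\[
a(x)=s(d,x)F_d(\hat q\mid x)-|\tau(x)|,\qquad \phi(x)=s(d,x)f_d(q_0\mid x).
\]
Thus $a$ is the mass trimmed by $\hat q$ less the mass that should be trimmed. The leading term of \eqref{eq:b} is $a^2/(2\phi)$. The variables
\[
U=\frac{1\{D=d\}}{\mu_d(X)}S\,1\{Z\le\hat q\}-\hat\sigma HS,
\qquad
V=\frac{1\{D=d\}}{\mu_d(X)}S\,\frac{1\{\hat q<Z\le\hat q+\eps\}}{\eps}
\]
are observed. Given $X$, the first has mean $a$ and the second has mean close to $\phi$.

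\begin{definition}[Bias correction]\label{def:cor}
Let $\hat w$ estimate $1/\phi$. For $j=1,2$, let $\check a_j$ be a coarse estimate of $a$ and $\hat a_j$ a fine one. Set $c_U(W)=0$ for $X\notin A$, and otherwise
\begin{equation}\label{eq:cor}
c_U(W)=\frac{\hat w}{2}\Big\{U(\hat a_1+\hat a_2)-\hat a_1\hat a_2
+(1-\hat wV)\big(\check a_1\hat a_2+\hat a_1\check a_2-\check a_1\check a_2\big)\Big\}.
\end{equation}
The corrected moment function is $\hat g(W)=g(W,\hat\xi)-(c_L(W),c_U(W),0)'$.
\end{definition}

To see the role of each part, take $\lambda=1$. The terms $U(\hat a_1+\hat a_2)-\hat a_1\hat a_2$ estimate $a^2$. The weight $\hat w$ has accuracy $\eps^{1/2}$, so these terms alone give a bias bound of order $\eps^{5/2}$. The last term is a Newton step for $1/\phi$ and brings the bound down to $\eps^3$. It contains $V$, whose variance is of order $1/\eps$, so it needs a less noisy estimate of $a^2$. For this reason it never multiplies two fine estimates.

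\section{Overview of Estimation and Inference}\label{sec:est}

\subsection{Examples of First-Stage Estimators}

Let $\X\subset[0,1]^p$. For a bandwidth $h$, tile $\mathbb R^p$ by cubes of side $h$. The \emph{window} $I_h(x)$ is the cube of side $3h$ concentric with the tile that contains $x$. Fix an integer $m\ge1$ and bandwidths $h_S,h_0,h_1,h_2$. Split the training sample into three equal parts, numbered $0,1,2$. An estimate is set to zero if it is undefined, and ties between minimizers are broken by the smallest coefficient norm.

\begin{example}[Selection probabilities]\label{ex:s}
Regress $S$ on polynomials of degree at most $m-1$ by least squares, using the observations in part $0$ with $D=d$ and $X\in I_{h_S}(x)$. The fitted value at $x$ is $\hat s(d,x)$.
\end{example}

\begin{example}[Trimming point and weight]\label{ex:q}
Fix $x\in A$. Run the level-$u$ quantile regression of $Z$ on polynomials of degree at most $m-1$ (Chaudhuri, 1991), using the observations in part $0$ with $S=1$, $D=d(x)$ and $X\in I_{h_0}(x)$. Call the fitted polynomial $\hat\Pi_{u,x}$. With $\hat u=\hat u(x)=\max\{|\hat\tau(x)|/\hat s(d,x),\eps\}$, set
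\[
\hat q(x)=\hat\Pi_{\hat u,x}(x),\qquad
\hat w(x)=\frac{\hat\Pi_{\hat u+\sqrt\eps,x}(x)-\hat\Pi_{\hat u,x}(x)}{\sqrt\eps\,\hat s(d,x)}.
\]
\end{example}

\begin{example}[Excess trimmed mass]\label{ex:a}
Fix $x\in A$. Hold the arm $d=d(x)$ and the level $\hat u=\hat u(x)$ at their values at $x$, and define
\[
U_x(W)=\frac{1\{D=d\}}{\mu_d(X)}S\,1\{Z\le\hat\Pi_{\hat u,x}(X)\}-\hat\sigma(x)HS .
\]
Regress $U_x(W)$ on polynomials of degree at most $m^2$ by least squares, using the observations in part $j\in\{1,2\}$ with $X\in I_h(x)$. The fitted value at $x$ is $\check a_j(x)$ when $h=h_1$, and $\hat a_j(x)$ when $h=h_2$.
\end{example}

\subsection{The Estimator and the Confidence Region}

\begin{definition}[Corrected generalized Lee bounds]\label{def:est}
Divide the sample into a fixed number $K\ge2$ of equal folds. For each fold, build $\hat g$ from the other folds and evaluate it on the held-out observations. Let $\hat\vartheta=(\hat N_L,\hat N_U,\hat\pi_{\mathrm{AT}})'$ and $\hat\Gamma$ be the sample mean and covariance matrix of these $N$ values. Put $\hat\beta_L=\hat N_L/\hat\pi_{\mathrm{AT}}$ and $\hat\beta_U=\hat N_U/\hat\pi_{\mathrm{AT}}$, and let $\hat\Omega$ be the plug-in estimate of $\Omega$.
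\end{definition}

With $z$ a two-sided normal critical value, the confidence region for $[\beta_L,\beta_U]$ is
\begin{equation}\label{eq:cr}
\big[\hat\beta_L-z(\hat\Omega_{LL}/N)^{1/2},\ \hat\beta_U+z(\hat\Omega_{UU}/N)^{1/2}\big].
\end{equation}

\section{Asymptotic Theory}\label{sec:theory}

\subsection{Assumptions}

The law of $W$ may change with $N$. The constants $\kappa>0$, $M<\infty$, $\alpha\ge1$ and $\lambda\in(0,1]$ are fixed.

\begin{assumption}[Overlap]\label{as:overlap}
For all $d$ and $x$, $\mu_d(x)\ge\kappa$ and $s(d,x)\ge\kappa$.
\end{assumption}

\begin{assumption}[Margin]\label{as:margin}
For all $t>0$, $\Pr(0<|\tau(X)|\le t)\le Mt^\alpha$.
\end{assumption}

\begin{assumption}[Outcome distribution]\label{as:outcome}
For all $d$ and $x$, the support of $f_d(\cdot\mid x)$ is a subinterval of $[-M,M]$. On that interval, $1/M\le f_d\le M$ and $|f_d(z\mid x)-f_d(z'\mid x)|\le M|z-z'|^\lambda$.
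\end{assumption}

The event $\tau(X)=0$ may have any probability, and the support of the outcome may move with $x$. Assumptions 3--5 of Semenova (2025) imply ours with $\alpha=\lambda=1$, when the support is an interval as in her proof.

\subsection{First-Stage Rate Requirements}

Fix a constant $C_0\geq 1$. For a function $\psi$ on $A$ and $t\ge0$, write
\[
\psi\preceq t\qquad\text{if}\qquad \int_A(|\psi|-C_0t)_+^2\,dP_X\le C_0\,\eps^{2+\lambda}.
\]
In words, $\psi$ is of order $t$ apart from a remainder that is negligible in mean square.

\begin{assumption}[First-stage rates]\label{as:rates}
We have $\rho,\eps\to0$, and there are sequences $\check v\le\hat v\to0$ with $\check v\hat v=o(\eps)$ for which the following holds, for each fold and for both $Y$ and $-Y$. There is a sub-$\sigma$-field $\F$ of the training data such that $(\hat s,\hat q,\hat w)$ is $\F$-measurable, and the pairs $(\check a_1,\hat a_1)$ and $(\check a_2,\hat a_2)$ are independent given $\F$. On an event in $\F$ whose probability tends to one:
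\begin{enumerate}
\item[(a)] $|\hat s(d,x)-s(d,x)|\le\rho/4$ for all $d$ and $x$.
\item[(b)] $\hat q-q_0\preceq\eps$. On $A$, $|\hat q|\le C_0$ and $|\hat w\phi-1|\le C_0\eps^{\lambda/2}$.
\item[(c)] The biases $\check e_j=\E[\check a_j\mid\F]-a$ and $\hat e_j=\E[\hat a_j\mid\F]-a$ are bounded by $C_0$ on $A$, with $\check e_j\preceq\eps^{1+\lambda/4}$ and $\hat e_j\preceq0$.
\item[(d)] On $A$, $\operatorname{Var}(\check a_j(x)\mid\F)\le\check v$ and $\operatorname{Var}(\hat a_j(x)\mid\F)\le\hat v$. Each of the four estimates $\tilde a$ satisfies
\[
\sup_{x\in A}\int_A|\operatorname{Cov}(\tilde a(x),\tilde a(x')\mid\F)|\,dP_X(x')\le C_0/N .
\]
\end{enumerate}
\end{assumption}

For $\lambda=1$ and $\eps=o(N^{-1/6})$, part (c) asks that the bias of $\hat a_j$ be $o(N^{-1/4})$. Its variance may vanish very slowly.

\subsection{Main Result}

\begin{theorem}[Corrected bounds: asymptotic theory]\label{thm:main}
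Under Assumptions \ref{as:overlap}--\ref{as:rates},
\begin{equation}\label{eq:expansion}
\hat\vartheta=\frac1N\sum_{i=1}^Ng(W_i,\xi_0)+O_P\big(\rho^{1+\alpha}+\eps^{2+\lambda}\big)+o_P(N^{-1/2}),
\end{equation}
and $\hat\Gamma-\Gamma=o_P(1)$. Suppose also that $\rho^{1+\alpha}+\eps^{2+\lambda}=o(N^{-1/2})$. Then, along any sequence of laws for which $\vartheta$ and $\Gamma$ converge,
\[
\sqrt N(\hat\vartheta-\vartheta)\Rightarrow\mathcal N(0,\lim\Gamma),\qquad
\sqrt N\begin{pmatrix}\hat\beta_L-\beta_L\\ \hat\beta_U-\beta_U\end{pmatrix}\Rightarrow\mathcal N(0,\lim\Omega).
\]
In that case \eqref{eq:cr} has at least its nominal asymptotic coverage along any sequence of laws with $\Omega_{LL}$ and $\Omega_{UU}$ bounded away from zero.
\end{theorem}

\begin{remark}[Semenova's theorem as a special case]
Let $\alpha=\lambda=1$ and $\rho=N^{-1/4}/\log N$, and set all four estimates of $a$ to zero. Then the correction vanishes and $\hat\vartheta$ is her estimator. The weight is unused, so we may take $\hat w=1/\phi$. Her quantile rate, applied at the fitted trimming level as in her proof, combines with her selection rate to bound $\int_A(\hat q-q_0)^2dP_X$ by a sequence that is $o(N^{-1/2})$. Call this sequence $\eps^3$. Since $|a|\le M|\hat q-q_0|$, Assumption \ref{as:rates} holds.
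\end{remark}

\subsection{Verification of Assumption \ref{as:rates}}

Let $\mathcal H(\nu)$ be the H\"older ball of order $\nu$ and radius $M$ on $\mathbb R^p$. Its members have derivatives up to order $k=\lceil\nu\rceil-1$ bounded by $M$, and those of order $k$ are $(\nu-k)$-H\"older with constant $M$.

\begin{assumption}[Smooth design]\label{as:smooth}
The covariates have support $\X\subset[0,1]^p$ and a Lebesgue density bounded by $M$. For $x\in\X$ and $0<t\le1$, $\Pr(\|X-x\|_\infty\le t)\ge t^p/M$. On $\X$, each $s(d,\cdot)$ agrees with a member of $\mathcal H(\nu_S)$, and each $R_d(u,\cdot)$, $0<u<1$, agrees with a member of $\mathcal H(\nu_Q)$.
\end{assumption}

The condition on $X$ is a version of the strong density assumption of Audibert and Tsybakov (2007). It holds for any density on the cube that is bounded above and away from zero. Let $\mathcal P$ be the set of laws that satisfy Assumptions \ref{as:overlap}--\ref{as:outcome} and \ref{as:smooth}. Define
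\[
\nu=\min(\nu_S,\nu_Q),\qquad
r=\min\Big\{\frac{(1+\alpha)\nu_S}{2\nu_S+p},\ \frac{(2+\lambda)\nu}{2\nu+p}\Big\}.
\]
Then $r>1/2$ is equivalent to \eqref{eq:region}. We require $m\ge\nu_S$, $\rho\le\eps\to0$, $h_2\le h_1\le h_0/2$, and
\begin{equation}\label{eq:tuning}
\begin{gathered}
h_S^{\nu_S}+\sqrt{\frac{\log N}{Nh_S^p}}=o(\rho),\qquad
h_0^{\nu}+\sqrt{\frac{\log N}{Nh_0^p}}=o(\eps),\\
h_1^\nu=O(\eps^{1+\lambda/4}),\quad h_2^\nu=O(\eps^{1+\lambda/2}),\quad
\frac{Nh_2^p}{\log N}\to\infty,\quad N^2h_1^ph_2^p\,\eps\to\infty .
\end{gathered}
\end{equation}

\begin{theorem}[Smooth designs]\label{thm:smooth}
With such tuning, Examples \ref{ex:s}--\ref{ex:a} satisfy Assumption \ref{as:rates} along every sequence of laws in $\mathcal P$. If $\nu>\lambda p/4$, the tuning can be chosen so that, uniformly over $\mathcal P$,
\[
|\hat\beta_L-\beta_L|+|\hat\beta_U-\beta_U|=O_P\big(N^{-1/2}+N^{-r}\log^{3+\alpha}N\big).
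\]
If \eqref{eq:region} holds, then $\nu>\lambda p/4$ and all conclusions of Theorem \ref{thm:main} hold for this choice.
\end{theorem}

\begin{remark}[Tuning without knowledge of the smoothness]
Let $\alpha=\lambda=1$. Take $m=p$, $\rho=N^{-1/4}/\log N$, $\eps=N^{-1/6}/\log N$, and
\[
h_S^p=N^{-1/2}\log^4N,\quad h_0^p=N^{-2/3}\log^4N,\quad h_1^p=N^{-5/6},\quad h_2^p=N^{-1}\log^2N .
\]
H\"older balls are nested up to their radius, so we may assume $\nu_S\le p$. These values satisfy \eqref{eq:tuning} for every $\nu_S>p/2$ and $\nu_Q>p/4$, and $\rho^2+\eps^3=o(N^{-1/2})$. One estimator therefore covers the whole region.
\end{remark}

\subsection{Lower Bounds}

Replacing $Y$ by $-Y$ exchanges the two bounds, so it is enough to consider $\beta_U$.

\begin{theorem}[The thresholds cannot be lowered]\label{thm:lower}
Let $\kappa\le1/8$ and let $M$ be large enough. There is $c>0$ such that the following statements hold for all large $N$.
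\begin{enumerate}
\item[(i)] If $r<1/2$, every estimator $\tilde\beta$ satisfies
\[
\sup_{P\in\mathcal P}P\big(|\tilde\beta-\beta_U|\ge N^{-r}\log^{-3-\alpha}N\big)\ge1/3.
\]
\item[(ii)] If $\nu<p/4$, every estimator $\tilde\beta$ satisfies
\[
\sup_{P\in\mathcal P}P\big(|\tilde\beta-\beta_U|\ge cN^{-4\nu/(4\nu+p)}\big)\ge1/3.
\]
This remains true over a subclass in which every derivative of $f_d(\cdot\mid x)$ is uniformly bounded on its support.
\item[(iii)] Let $\nu_Q<p/2$. Let $\tilde\beta$ be the estimator of Definition \ref{def:est} without the correction, using the true $s$, a threshold $\rho\to0$, and any uniformly bounded estimator $\hat q$. Then
\[
\sup_{P\in\mathcal P}P\big(\tilde\beta-\beta_U\ge cN^{-2\nu_Q/(2\nu_Q+p)}\big)\ge1/9.
\]
\end{enumerate}
\end{theorem}

Part (i) shows that \eqref{eq:region} is exact up to its boundary. When $r<1/2$ and $\nu>\lambda p/4$, it also shows that the corrected estimator attains the minimax rate up to logarithms. Part (ii) shows that smoother outcome densities cannot push the threshold below $p/4$. By part (iii), no quantile learner makes the uncorrected estimator root-$N$ consistent when $\nu_Q<p/2$.

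\paragraph{Conclusion.} Under the regularity conditions of Semenova (2025), root-$N$ inference on generalized Lee bounds needs only half the quantile smoothness that the orthogonal estimator needs. We have verified this gain for smooth designs with a known propensity score, and we claim no gain for sparse high-dimensional designs. The cases of equality in \eqref{eq:region} remain open, as does the exact rate when $\nu\le\lambda p/4$.

\appendix
\section{Proofs}\label{app}

\paragraph{Notation.} The constants $c,C>0$ may change from line to line. They do not depend on $N$ or on the law, and $N$ is large throughout. Integrals with no stated measure are taken against $P_X$. For a fitted function $\psi(W)$, $P\psi$ denotes its integral over a new observation, with the training data held fixed.

\subsection{Proof of Theorem \ref{thm:main}}

Fix a fold and work on the event in Assumption \ref{as:rates}. By part (a), $|\hat\tau-\tau|\le\rho/2$. Hence
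\begin{equation}\label{eq:class}
\hat\sigma=\sigma_0\ne0\ \text{ on }A,\qquad |\tau|\le2\rho\ \text{ off }A .
\end{equation}
On $A$, put $\Delta=\hat q-q_0$ and $\gamma=1-\hat w\,\E[V\mid X,\F]$. Since $f_d\le M$ and $\phi\in[\kappa/M,M]$,
\begin{equation}\label{eq:crude}
|a|\le C|\Delta|,\quad 0\le b\le C\Delta^2,\quad |\hat w|+|\gamma|+|U|\le C,\quad \E[V^2\mid X,\F]\le C/\eps .
\end{equation}
Given the training data and $X=x\in A$, the mean of $c_U(W)$ is
\begin{equation}\label{eq:cmean}
\frac{\hat w}{2}\Big\{a^2-(\hat a_1-a)(\hat a_2-a)+\gamma(\check a_1\hat a_2+\hat a_1\check a_2-\check a_1\check a_2)\Big\}.
\end{equation}
Each product of estimates takes one factor from each of the two independent pairs. The mean of \eqref{eq:cmean} given $\F$ is therefore
\begin{equation}\label{eq:cbar}
\bar c=\frac{\hat w}{2}\Big[(1+\gamma)a^2-\hat e_1\hat e_2
+\gamma\big\{a(\hat e_1+\hat e_2)+\check e_1\hat e_2+\hat e_1\check e_2-\check e_1\check e_2\big\}\Big].
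\end{equation}
Write $\hat e=|\hat e_1|+|\hat e_2|$ and $\check e=|\check e_1|+|\check e_2|$. Parts (b) and (c) give
\begin{equation}\label{eq:norms}
\int_A\Delta^2\le C\eps^2,\qquad \int_A\check e^2\le C\eps^{2+\lambda/2},\qquad \int_A\hat e^2\le C\eps^{2+\lambda}.
\end{equation}

\begin{lemma}[Remaining bias]\label{lem:rem}
$\int_A|b-\bar c|\le C\eps^{2+\lambda}$.
\end{lemma}

\begin{proof}
Let $A_0=\{x\in A:|\Delta|\le2C_0\eps,\ |\tau|\ge2C_0M\eps\}$.

\textbf{Step 1. Outside $A_0$.} Markov's inequality and $\Delta\preceq\eps$ show that $\{x\in A:|\Delta|>2C_0\eps\}$ has probability at most $C\eps^\lambda$. By \eqref{eq:class} and Assumption \ref{as:margin}, $\{x\in A:|\tau|<2C_0M\eps\}$ has probability at most $C\eps^\alpha$. Thus $P_X(A\setminus A_0)\le C\eps^\lambda$, and any $\psi\preceq\eps$ satisfies $\int_{A\setminus A_0}\psi^2\le C\eps^{2+\lambda}$. This applies to $\Delta$ and to the four biases. By \eqref{eq:crude} and \eqref{eq:cbar}, $|b-\bar c|\le C(\Delta^2+\check e^2+\hat e^2)$, so $A\setminus A_0$ contributes at most $C\eps^{2+\lambda}$.

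\textbf{Step 2. On $A_0$.} Here $2C_0M\eps\le u_0\le1-\kappa$. So $q_0$ is at least $2C_0\eps$ above the lower end of the support and at least $\kappa/M$ below the upper end. The points $q_0$, $\hat q$ and $\hat q+\eps$ all lie in the support, and between them $s(d,x)f_d(z\mid x)=\phi+O(\eps^\lambda)$. Consequently
\[
a=\phi\Delta+O(\eps^{1+\lambda}),\qquad
b=\frac{\phi\Delta^2}{2}+O(\eps^{2+\lambda})=\frac{a^2}{2\phi}+O(\eps^{2+\lambda}),
\]
and $\gamma=1-\hat w\phi+O(\eps^\lambda)=O(\eps^{\lambda/2})$. It follows that
\[
\hat w(1+\gamma)=\frac{1-(1-\hat w\phi)^2}{\phi}+O(\eps^\lambda)=\frac1\phi+O(\eps^\lambda).
\]
Substituting in \eqref{eq:cbar} yields
\[
|b-\bar c|\le C\big(\eps^{2+\lambda}+\hat e^2+\eps^{1+\lambda/2}\hat e+\eps^{\lambda/2}\check e^2\big).
\]
By \eqref{eq:norms} and the Cauchy--Schwarz inequality, each term integrates to $O(\eps^{2+\lambda})$.
\end{proof}

\begin{lemma}[The correction adds no variance]\label{lem:var}
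$\E[Pc_U^2\mid\F]=o(1)$ and $\operatorname{Var}(Pc_U\mid\F)=o(1/N)$.
\end{lemma}

\begin{proof}
Let $\bar a=|a|+\check e+\hat e$. Then $\bar a\le C$ and $\int_A\bar a^2\le C\eps^2$. Given $\F$, the second moments of $\hat a_j(x)$ and $\check a_j(x)$ are at most $\bar a^2+\hat v$ and $\bar a^2+\check v$. Independence and \eqref{eq:crude} give
\[
\E[Pc_U^2\mid\F]\le C\int_A(\bar a^2+\hat v)\Big(1+\frac{\bar a^2+\check v}{\eps}\Big)
\le C\Big(\eps+\hat v+\frac{\check v\hat v}{\eps}\Big)=o(1).
\]

For the second claim, write each estimate in \eqref{eq:cmean} as its conditional mean plus a centered error. Then $Pc_U-\int_A\bar c$ is a sum of a fixed number of terms of two kinds.

The first kind is $\int_A\psi\omega$, where $\omega$ is a centered error and $\psi$ is $\F$-measurable with $|\psi|\le C\bar a$. The inequality $2|\psi(x)\psi(x')|\le\psi(x)^2+\psi(x')^2$ and part (d) bound its variance by $(C_0/N)\int_A\psi^2\le C\eps^2/N$.

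The second kind is $\int_A\psi\omega_1\omega_2$, where $|\psi|\le C$ and the two errors are independent. The covariance function of $\omega_1\omega_2$ is the product of their covariance functions. Bounding one by $\hat v$ and integrating the other gives a variance of at most $C\hat v/N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $g_0=g(\cdot,\xi_0)$ and $B=\{x:0<|\tau(x)|\le2\rho\}$, so that $P_X(B)\le C\rho^\alpha$.

On $A$, the difference $g_U(W,\hat\xi)-g_U(W,\xi_0)$ is bounded by $C(|\Delta|+\rho)$ and has conditional mean $b$. Off $A\cup B$ we have $\hat\sigma=\sigma_0=0$, and the difference is zero. On $B\setminus A$ it is bounded, and its conditional mean $s(d_0,x)\int_0^{u_0}R_{d_0}\,du$ is at most $M|\tau|$ in absolute value.

The difference $g_D(W,\hat\xi)-g_D(W,\xi_0)$ is $O(\rho)$ and has conditional mean zero off $B$. On $B$ it is bounded, with conditional mean between $0$ and $|\tau|$.

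Combine these facts with Lemmas \ref{lem:rem} and \ref{lem:var}, applied to $Y$ and to $-Y$. We obtain
\[
P\|\hat g-g_0\|^2=o_P(1),\qquad
P(\hat g-g_0)=O_P(\rho^{1+\alpha}+\eps^{2+\lambda})+o_P(N^{-1/2}).
\]
Given the training data, Chebyshev's inequality shows that the held-out average of $\hat g-g_0$ equals $P(\hat g-g_0)+o_P(N^{-1/2})$. Averaging over the folds proves \eqref{eq:expansion}.

By Markov's inequality, the held-out average of $\|\hat g-g_0\|^2$ is $o_P(1)$. Since $g_0$ is bounded, $\hat\Gamma-\Gamma=o_P(1)$. The function $g_0$ has mean $\vartheta$, so the Lindeberg theorem gives the first limit. The delta method gives the second, because $\AT\ge\kappa$. For coverage, pass to subsequences along which $\vartheta$ and $\Gamma$ converge, and apply the union bound to the two endpoints.
\end{proof}

\subsection{Proof of Theorem \ref{thm:smooth}}

All polynomials below have degree at most $m^2$. On a window we expand them in the monomials obtained by rescaling the window to $[-1,1]^p$. A \emph{group} is one part of the training sample, or its subset with $D=d$, or its subset with $D=d$ and $S=1$.

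\begin{lemma}[Local designs]\label{lem:design}
Let $h\to0$ and $Nh^p/\log N\to\infty$. With probability tending to one, the following holds for every group and every window $I=I_h(x)$ with $x\in\X$. The group has at most $CNh^p$ observations in $I$, and every polynomial $\Pi$ satisfies
\begin{equation}\label{eq:gram}
\sum_{X_i\in I}\Pi(X_i)^2\ge cNh^p\sup_I\Pi^2 .
\end{equation}
The least squares weights $\ell_i(x)$ reproduce polynomials of the fitted degree, and satisfy $|\ell_i(x)|\le C/(Nh^p)$ and $\sum_i|\ell_i(x)|\le C$.
\end{lemma}

\begin{proof}
After rescaling, the measure $h^{-p}\Pr(X\in\cdot\,,\text{group})$ on $I$ has density at most $C$ and mass at least $\kappa^2/M$. The zero set of a nonzero polynomial is Lebesgue null. By compactness, the Lebesgue measure of $\{|\Pi|\le t\}$ in the rescaled cube therefore tends to zero with $t$, uniformly over polynomials of sup-norm one. Hence the population Gram matrix has smallest eigenvalue at least $ch^p$.

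By Bernstein's inequality, for any fixed $t>0$, an entry of the sample Gram matrix deviates from its mean by more than $tNh^p$ with probability at most $2\exp(-c_tNh^p)$. There are $O(h^{-p})=O(N)$ windows, so the union bound gives the count and \eqref{eq:gram}. Each weight is a bilinear form in the inverse Gram matrix, evaluated at bounded vectors. This gives the last claim.
\end{proof}

\begin{lemma}[Pilot estimates]\label{lem:pilot}
With probability tending to one, Assumption \ref{as:rates}(a) and (b) hold, and
\begin{equation}\label{eq:pilot}
|\hat\Pi_{u,x}(x')-R_{d(x)}(u,x')|=o(\eps)
\end{equation}
uniformly over $x\in A$, $x'\in I_{h_0}(x)\cap\X$ and $u\in[\eps,1-\eps]$.
\end{lemma}

\begin{proof}
\textbf{Step 1. Selection.} By Taylor's theorem and Lemma \ref{lem:design}, the bias of $\hat s$ given the design is $O(h_S^{\nu_S})$. Apply Hoeffding's inequality to each monomial on each window. The remaining error is then at most $C\{\log N/(Nh_S^p)\}^{1/2}$ everywhere, with probability tending to one. Part (a) follows from \eqref{eq:tuning}.

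\textbf{Step 2. Quantiles.} Fix a window $I$ and an arm $d$, and condition on all $(X_i,D_i,S_i)$. Sums run over the $n\le CNh_0^p$ observations used in Example \ref{ex:q}. For a monomial $\psi$, consider
\[
\sup_\Pi\Big|\sum_i\psi(X_i)\big[1\{Z_i\le\Pi(X_i)\}-F_d(\Pi(X_i)\mid X_i)\big]\Big| .
\]
The sets $\{(x,z):z\le\Pi(x)\}$ form a VC class. By symmetrization and Sauer's lemma, the supremum has mean at most $C\sqrt{n\log N}$. By the bounded differences inequality, it is at most $C\sqrt{Nh_0^p\log N}$ with probability at least $1-N^{-2}$. We may thus assume this bound for all windows and, by linearity, for all polynomials $\psi$ with $\sup_I|\psi|=1$.

Let $\Pi_0$ be a Taylor polynomial of $R_d(u,\cdot)$ with error $O(h_0^\nu)$ on $I$. Put
\[
t=C_1\big[h_0^\nu+\{\log N/(Nh_0^p)\}^{1/2}\big]=o(\eps).
\]
The check loss is convex along the ray from $\Pi_0$ in direction $\psi$. At $\Pi_0+t\psi$ it has the subgradient
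\[
\sum_i\psi(X_i)\big[1\{Z_i\le(\Pi_0+t\psi)(X_i)\}-u\big].
\]
Since $u\in[\eps,1-\eps]$, the point $R_d(u,X_i)$ is at least $\eps/M$ from both ends of the support. Therefore
\[
F_d\big((\Pi_0+t\psi)(X_i)\mid X_i\big)-u=\bar f_i\{t\psi(X_i)+O(h_0^\nu)\}
\]
for some $\bar f_i\in[1/M,M]$. By \eqref{eq:gram}, the subgradient is at least $Nh_0^p(ct-Ch_0^\nu)-C\sqrt{Nh_0^p\log N}$. This is positive for large $C_1$. So every minimizer is within $t$ of $\Pi_0$ on $I$, which proves \eqref{eq:pilot}.

\textbf{Step 3. Part (b).} By Assumption \ref{as:outcome}, $\dot R_d:=\partial_uR_d=1/f_d(R_d\mid x)$ lies in $[1/M,M]$ and is $\lambda$-H\"older in $u$. On $A$ we have $|\hat u-u_0|\le C\eps$, and $\hat u$ and $\hat u+\sqrt\eps$ lie in $[\eps,1-\kappa/2]$. Thus \eqref{eq:pilot} gives $|\hat q-q_0|\le C\eps$ and
\[
\hat w=\dot R_d(u_0,x)/s(d,x)+O(\eps^{1/2}+\eps^{\lambda/2})=1/\phi+O(\eps^{\lambda/2}).\qedhere
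\]
\end{proof}

The excess trimmed mass involves the outcome density, and Assumption \ref{as:smooth} does not make that density $\nu$-smooth in $x$. The next lemma shows that this does no harm at the resolutions we use.

\begin{lemma}[Polynomial approximation]\label{lem:approx}
Work on the event of Lemma \ref{lem:pilot}. For $x\in A$, let $a_x(x')$ be the mean of $U_x(W)$ given $X=x'$ and part $0$. Suppose $h\le h_0/2$ and $h^\nu\le C\eta$, where $\eps^{1+\lambda}\le\eta\le\eps$. Then, on $I_h(x)\cap\X$, the function $a_x$ is within $O(\eta)$ of a polynomial of degree at most $m^2$.
\end{lemma}

\begin{proof}
Fix $d=d(x)$ and $u=\hat u(x)$. Since $I_h(x)\subset I_{h_0}(x)$, \eqref{eq:pilot} places $\hat\Pi_{u,x}(x')$ in the support of $f_d(\cdot\mid x')$. Expanding $F_d$ around $R_d(u,x')$ gives
\begin{equation}\label{eq:ax}
a_x(x')=\{us(d,x')-\hat\sigma(x)\tau(x')\}
+s(d,x')\,\frac{\hat\Pi_{u,x}(x')-R_d(u,x')}{\dot R_d(u,x')}+O(\eps^{1+\lambda}).
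\end{equation}
The term in braces, the factor $s(d,\cdot)$ and the numerator of the fraction are each within $O(h^\nu)$ of a polynomial of degree at most $m-1$. The numerator is also $O(\eps)$.

It remains to approximate $1/\dot R_d$. For small $t>0$,
\[
\dot R_d(u,x')=t^{-1}\{R_d(u+t,x')-R_d(u,x')\}+O(t^\lambda).
\]
Taking $t=h^{\nu/(1+\lambda)}$ shows that $\dot R_d(u,\cdot)=\Pi+O(\delta)$ on the window, where $\Pi$ has degree at most $m-1$ and $\delta=h^{\nu\lambda/(1+\lambda)}$. Next let $\nu'=\min(\nu,1)$ and $\varrho=\dot R_d(u,x)$. Taking $t=h^{\nu'/(1+\lambda)}$ shows that $\dot R_d(u,\cdot)=\varrho+O(h^{\nu'\lambda/(1+\lambda)})$. Because $m\nu'\ge\nu$,
\[
\frac1{\dot R_d}=\frac1\varrho\sum_{k=0}^{m-1}\Big(1-\frac{\dot R_d}{\varrho}\Big)^k+O(\delta)
=\frac1\varrho\sum_{k=0}^{m-1}\Big(1-\frac{\Pi}{\varrho}\Big)^k+O(\delta).
\]
Substitute these polynomials in \eqref{eq:ax}. The result has degree at most $(m-1)^2+2(m-1)\le m^2$, and the error is $O(h^\nu+\eps\delta+\eps^{1+\lambda})$. Finally, $\eps\le\eta^{1/(1+\lambda)}$ and $\delta=O(\eta^{\lambda/(1+\lambda)})$, so $\eps\delta=O(\eta)$.
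\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
Let $\F$ be generated by part $0$ and by the covariates in parts $1$ and $2$. The two pairs of estimates of $a$ are independent given $\F$. Lemma \ref{lem:pilot} gives parts (a) and (b) of Assumption \ref{as:rates}.

An estimate from Example \ref{ex:a} has conditional mean $\sum_i\ell_i(x)a_x(X_i)$, and $a_x(x)=a(x)$. Lemmas \ref{lem:design} and \ref{lem:approx} therefore give $|\check e_j|\le C\eps^{1+\lambda/4}$ and $|\hat e_j|\le C\eps^{1+\lambda/2}$ on $A$. This is part (c).

Since $U_x$ is bounded, the conditional variance at bandwidth $h$ is at most $C/(Nh^p)$. The conditional covariance at $x$ and $x'$ vanishes unless their windows meet, and such $x'$ have probability $O(h^p)$. So part (d) holds with $\check v=C/(Nh_1^p)$ and $\hat v=C/(Nh_2^p)$. By \eqref{eq:tuning}, $\hat v\to0$ and $\check v\hat v=o(\eps)$.

Now suppose $\nu>\lambda p/4$. Take $m=\lceil\nu_S\rceil$ and
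\begin{gather*}
h_S=N^{-1/(2\nu_S+p)},\quad h_0=N^{-1/(2\nu+p)},\quad h_1=h_0^{1+\lambda/4},\quad h_2=h_0^{1+\lambda/2},\\
\rho=h_S^{\nu_S}\log N,\qquad \eps=h_0^\nu\log N .
\end{gather*}
Then $Nh_2^p=h_0^{-2(\nu-\lambda p/4)}$ and $N^2h_1^ph_2^p\eps=h_0^{-3(\nu-\lambda p/4)}\log N$. Both grow polynomially, so \eqref{eq:tuning} holds. Moreover $\rho^{1+\alpha}+\eps^{2+\lambda}\le2N^{-r}\log^{3+\alpha}N$. The rate follows from \eqref{eq:expansion}, and it is uniform because the sequence of laws was arbitrary. Under \eqref{eq:region}, we have $r>1/2$ and $\nu>p/(2+2\lambda)\ge\lambda p/4$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\textbf{Step 1. Three families of conditional laws.} For $\iota\in\{0,1\}$, let $F_*$ be the distribution with quantile function
\[
R_*(u)=(2u-1)\big(1+\iota|2u-1|^\lambda\big).
\]
It has mean zero. Its density lies in $[1/6,1/2]$ and is $\lambda$-H\"older on its support, which contains $[-1,1]$. The integral $T(u)=\int_0^uR_*(v)\,dv$ satisfies
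\[
T(\tfrac12+\theta)=T(\tfrac12)+\theta^2+\iota\,\frac{2^{1+\lambda}}{2+\lambda}|\theta|^{2+\lambda}.
\]
Let $G$ be infinitely differentiable, supported in $(-1,1)$, and equal to one on $[-1/2,1/2]$. For small $|\theta|$, define three families of laws $P_\theta$ for $(D,S,SY)$. In each of them $\mu_1=s(1)=1/2$, and the control outcome is uniform on $[-1,1]$.
\begin{center}
\begin{tabular}{clll}
Family & $s(0)$ & Treated outcome & Smoothness $\nu_*$\\ \hline
I & $1/2-\theta$ & uniform on $[-1,1]$ & $\nu_S$\\
II & $1/4-\theta/2$ & $F_*$ & $\nu_S$\\
III & $1/4$ & $F_*-\theta G$ & $\nu_Q$
\end{tabular}
\end{center}
In each family $dP_\theta/dP_0=1+\theta\zeta$, where $\zeta$ is bounded and has mean zero under $P_0$.

Let $n(\theta)$ and $\pi(\theta)$ be the values of $N_U$ and $\AT$ under $P_\theta$. In family I, \eqref{eq:target} gives $n(\theta)=|\theta|+O(\theta^2)$ and $\pi(\theta)=1/2+O(|\theta|)$. In families II and III, $\pi$ is affine and
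\begin{equation}\label{eq:n}
n(\theta)=(\text{a linear function of }\theta)-\tfrac12T(\tfrac12+\theta).
\end{equation}
For family II this holds because $u_0=1/2+\theta$. In family III, $u_0=1/2$ and the treated mean is linear in $\theta$. The treated median is $q=R_*(1/2+\theta)\in[-1/2,1/2]$, so the integral of the treated quantile function over $(0,1/2)$ is
\[
\frac q2-\int_{-\infty}^q(F_*-\theta G)\,dy=T(\tfrac12+\theta)+\theta\int_{-\infty}^0G\,dy .
\]
In all three families, $n$ and $\pi$ are Lipschitz.

\textbf{Step 2. Covariates.} Let $1/h$ be an integer. Tile $[0,1]^p$ by cubes of side $h$, and call the concentric cubes of side $h/2$ \emph{cells}. Let $X$ be uniform on the union of the cells, so its density is $2^p$. In each coordinate, an interval of radius $t\le1$ around a support point has mass at least $t/2$. This verifies the condition on $X$ in Assumption \ref{as:smooth}.

On cell $j$, use the conditional law $P_{\theta_j}$ with $|\theta_j|\le h^{\nu_*}$. The selection probabilities and quantiles are constant on cells and are within $C|\theta_j|$ of their values at $\theta=0$. Extend each deviation by a rescaled smooth bump that equals one on the cell and is supported inside its tile. The extensions lie in $\mathcal H(\nu_*)$ for large $M$. The quantiles do not vary in families I and II, and the selection probabilities do not vary in family III. So Assumption \ref{as:smooth} holds, as do Assumptions \ref{as:overlap} and \ref{as:outcome}. In families II and III, $\tau\ge1/8$, which gives Assumption \ref{as:margin}. For family I it is checked in Step 5.

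We use the standard reduction to testing. Suppose that $\beta_U\le t-\delta$ with probability $1-o(1)$ under one prior on $\mathcal P$, and $\beta_U\ge t+\delta$ with probability $1-o(1)$ under another. Suppose also that the two mixture laws of the sample are within $1/4$ in total variation. The test that compares $\tilde\beta$ with $t$ has error probabilities summing to at least $3/4$. Hence
\begin{equation}\label{eq:test}
\sup_{P\in\mathcal P}P(|\tilde\beta-\beta_U|\ge\delta)\ge3/8-o(1).
\end{equation}

\textbf{Step 3. Priors with equal moments.} Let $L=\lceil\log N\rceil$, and let $J+L$ be binomial with parameters $2L$ and $1/2$. Write $\E_0$ and $\E_1$ for expectations given that $J$ is even and odd, respectively. By the binomial theorem,
\[
\E_0e^{itJ}-\E_1e^{itJ}=2\sin^{2L}(t/2).
\]
So the moments of order below $2L$ agree. By a change of variables, $|j|$ and $|j|^{2+\lambda}$ are fixed positive multiples of
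\[
\int_0^\infty\frac{1-\cos jt}{t^2}\,dt
\qquad\text{and}\qquad
\int_0^\infty\frac{\cos jt-1+j^2t^2/2}{t^{3+\lambda}}\,dt .
\]
For $k\in\{1,2+\lambda\}$, it follows that
\begin{equation}\label{eq:gap}
\big|\E_0|J|^k-\E_1|J|^k\big|=c_k\int_0^\infty\frac{\sin^{2L}(t/2)}{t^{1+k}}\,dt\ge cL^{-1/2}.
\end{equation}
The inequality comes from integrating over $|t-\pi|\le L^{-1/2}$.

Take $\iota=1$, $1/h=\lceil N^{1/(2\nu_*+p)}\rceil$ and $\eta=c_0h^{\nu_*}/L$, with $c_0$ small. Fix a set of active cells. Under prior $i\in\{0,1\}$, set $\theta_j=\eta J_j$ on the active cells, where the $J_j$ are independent draws from the $i$th law of $J$. Set $\theta_j=0$ on the other cells.

\textbf{Step 4. The mixtures are close.} The covariates have the same law under both priors. Given the covariates, the cells are independent under each mixture. For a cell with $n$ observations, the mixture density with respect to $P_0^n$ is $\sum_k\E_i[\theta^k]\,\mathsf e_k(\zeta_1,\dots,\zeta_n)$, where $\mathsf e_k$ is the $k$th elementary symmetric polynomial. Under $P_0^n$ these polynomials are orthogonal, with second moments $\binom nk(P_0\zeta^2)^k$. The total variation distance for this cell is therefore at most
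\[
\Big\{\sum_{k\ge2L}\binom nk\big(L^2\eta^2P_0\zeta^2\big)^k\Big\}^{1/2}.
\]
We have $\E\binom nk\le(Nh^p)^k/k!$. For small $c_0$, also $Nh^pL^2\eta^2P_0\zeta^2\le e^{-2}$. By Jensen's inequality and a sum over cells, the distance between the two mixtures is at most $h^{-p}e^{-2L}=O(1/N)$.

\textbf{Step 5. Proof of (i).} Under either prior, $N_U$ and $\AT$ are averages of $h^{-p}$ independent terms. Their standard deviations are $O(L\eta h^{p/2})=O(N^{-1/2})$. Hence $\beta_U=t_i+O_P(N^{-1/2})$ under prior $i$, where $t_i=\E_iN_U/\E_i\AT$.

Suppose first that $r=(2+\lambda)\nu/(2\nu+p)$. Use family II if $\nu=\nu_S$ and family III otherwise, with all cells active. The denominators of $t_0$ and $t_1$ are equal. By \eqref{eq:n} and \eqref{eq:gap}, $|t_0-t_1|\ge c\eta^{2+\lambda}L^{-1/2}$.

Suppose next that $r=(1+\alpha)\nu_S/(2\nu_S+p)$. Use family I with $\lfloor\eta^\alpha h^{-p}\rfloor$ active cells. This number diverges, because $r<1/2$ implies $\alpha\nu_S<p/2$. So the active cells have total probability $w\in[\eta^\alpha/2,\eta^\alpha]$. Every nonzero value of $|\tau|$ is at least $\eta$, so Assumption \ref{as:margin} holds. Step 1 gives $t_i=2w\eta\,\E_i|J|+O(wL^2\eta^2)$, and \eqref{eq:gap} gives $|t_0-t_1|\ge c\eta^{1+\alpha}L^{-1/2}$.

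In both cases $|t_0-t_1|$ is of larger order than $N^{-r}\log^{-3-\alpha}N$, which is in turn of larger order than $N^{-1/2}$. Now apply \eqref{eq:test}.

\textbf{Step 6. Proof of (ii).} Take $\iota=0$, so that the outcome densities have bounded derivatives of every order. Use family II if $\nu=\nu_S$ and family III otherwise. Let $1/h=\lceil N^{2/(4\nu+p)}\rceil$ and $\eta=c_0h^\nu$. Compare $\theta\equiv0$ with the prior under which the $\theta_j=\pm\eta$ are independent and symmetric. With $\theta'$ an independent copy of $\theta$, the chi-square divergence satisfies
\[
1+\chi^2=\E\Big(1+h^pP_0\zeta^2\sum_j\theta_j\theta_j'\Big)^N
\le\cosh\big(Nh^p\eta^2P_0\zeta^2\big)^{h^{-p}}\le\exp(Cc_0^4).
\]
So the total variation distance is at most $1/4$ for small $c_0$. By \eqref{eq:n}, the prior shifts $N_U$ by $-\eta^2/2+O_P(\eta h^{p/2})$ and shifts $\AT$ by $O_P(\eta h^{p/2})$. Since $h^{p/2}=o(\eta)$, it shifts $\beta_U$ by $-2\eta^2\{1+o_P(1)\}$. The claim follows from \eqref{eq:test}.

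\textbf{Step 7. Proof of (iii).} Use family III with $\iota=0$, $1/h=\lceil N^{1/(2\nu_Q+p)}\rceil$ and $\eta=c_0h^{\nu_Q}$. Let the $\theta_j=\pm\eta$ be independent and symmetric. On cell $j$ we have $q_0=2\theta_j$. By \eqref{eq:b}, $b(x)\ge\eta^2/2$ whenever $\hat q(x)\theta_j\le0$.

Flipping one sign changes the law of the sample by at most $CNh^p\eta^2\le Cc_0^2$ in Kullback--Leibler divergence. For small $c_0$, this is at most $1/2$ in total variation. Under the prior, then, $\hat q(x)\theta_j\le0$ has probability at least $1/4$ for each $x$ in cell $j$. For the first fold, the $P_X$-measure of the set of such $x$ has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/8$. The same is therefore true for some fixed choice of signs.

On that event the first fold has $\int b\ge\eta^2/16$, and the other folds have $\int b\ge0$. The moment functions are bounded, so all remaining errors in the numerator and the denominator are $O_P(N^{-1/2})$. This is $o_P(\eta^2)$ because $\nu_Q<p/2$, and the claim follows. \qed

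\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. \emph{Annals of Statistics} 35.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A} 50.

Birg\'e, L. and Massart, P. (1995). Estimation of integral functionals of a density. \emph{Annals of Statistics} 23.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics} 39.

Chaudhuri, P. (1991). Nonparametric estimates of regression quantiles and their local Bahadur representation. \emph{Annals of Statistics} 19.

Dorn, J., Guo, K. and Kallus, N. (2025). Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding. \emph{Journal of the American Statistical Association} 120.

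Heiler, P., Kaufmann, A. and Veliyev, B. (2024). Treatment evaluation at the intensive and extensive margins. arXiv:2412.11179.

Ji, W., Lei, L. and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. \emph{Annals of Statistics} 24.

Lee, D. S. (2009). Training, wages, and sample selection: estimating sharp bounds on treatment effects. \emph{Review of Economic Studies} 76.

Lee, Y.-Y. and Liu, C.-A. (2024). Lee bounds with a continuous treatment in sample selection. arXiv:2411.04312.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113.

McClean, A., Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2024). Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175.

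Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

Rockafellar, R. T. and Uryasev, S. (2000). Optimization of conditional value-at-risk. \emph{Journal of Risk} 2.

Semenova, V. (2023). Debiased machine learning of aggregated intersection bounds and other causal parameters. arXiv:2303.00982.

Semenova, V. (2025). Generalized Lee bounds. \emph{Journal of Econometrics}. arXiv:2008.12720.

Semenova, V., Khandamiryan, G. and Korobka, Y. (2026). Efficient estimation of sharp bounds in a class of potential outcomes models. arXiv:2612.38350.

Whitehouse, J., Chen, Q., Austern, M. and Syrgkanis, V. (2025). Inference on optimal policy values and other irregular functionals via softmax smoothing. arXiv:2507.11780.

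\endgroup
\end{document}
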